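\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\Eflat}{\mathcal E_n^{\mathrm{flat}}}
\newcommand{\Eloc}{\mathcal E_n^{\mathrm{loc}}}

\title{Gentle Local Robustness: Polynomial Rates or Vacuousness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Than, Phan and Vu bound the error of a model by its training error, its average robustness over the cells of a partition, and an uncertainty term. They suggest tightening this bound through a better partition or a smaller uncertainty term. We determine how much can be gained, for every class of binary classifiers on a countable input space. The answer depends on one number, the \emph{crossing exponent} $D$ of the class. When $D$ is finite, the best partition brings their bound to within $n^{-1/(D+2)+o(1)}$ of the Bayes error, and no uncertainty term computed from the sample improves this worst-case rate. A multiscale bound reaches $n^{-1/\max\{D,2\}+o(1)}$, which is optimal for this kind of local information. When $D$ is infinite, all such bounds are \emph{vacuous} at every sample size for some classifier with zero error. This happens exactly when the class lacks the weighted strong Erd\H{o}s--Hajnal property. Finally, we show that \emph{every real number} $D\ge1$ occurs, even among classes with VC dimension at most two and almost linear shatter functions.
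\end{abstract}

\noindent\textbf{Keywords:} Local robustness, error bounds, minimax rates, hypercontractivity

\section{Introduction}

Robustness-based bounds \cite{XM,KDLH} cut the data space into cells and charge a model for the variation of its loss inside them. Than, Phan and Vu \cite{TPV} replaced the charge for the worst cell by an average over cells. A few bad cells then do little harm, so the bound can approach the true error of a Bayes classifier.

Two of their three bounds involve expectations under the unknown distribution. We study the remaining one, the local robustness bound, which is determined by the model, the sample and the partition. It is vacuous in their ImageNet experiments. They mention a coarse partition as a possible cause, and they name the uncertainty term as a target for further work. This leaves a basic question. If both are chosen as well as possible, for which models does the bound converge, and how fast?

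We make the following contributions.
\begin{itemize}
\item We attach a \emph{crossing exponent} $D\in[0,\infty]$ to each hypothesis class. For finite $D$, the bound of \cite{TPV} converges at the worst-case rate $n^{-1/(D+2)+o(1)}$ under the best partition. \emph{Replacing its uncertainty term by another function of the sample cannot improve this exponent.}
\item We give a multiscale bound that also holds for every model and converges at the rate $n^{-1/\max\{D,2\}+o(1)}$. We prove a \emph{matching lower bound} for all bounds that use the same kind of local information.
\item We prove a \emph{dichotomy}. If $D=\infty$, every such bound is vacuous in the worst case, even if it chooses its cells adaptively. No class has an intermediate rate such as $1/\log n$.
\item We show that the possible exponents are exactly $\{0\}\cup[1,\infty]$. All of them occur with VC dimension at most two and almost linear shatter functions, so these measures of complexity cannot predict the rate. For ReLU networks, $D$ is the input dimension.
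\end{itemize}

\emph{Roadmap:} Section~\ref{sec:back} sets up the problem and discusses earlier work. Section~\ref{sec:main} states the upper and lower bounds. Section~\ref{sec:eval} determines the possible exponents, and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Backgrounds and related work}\label{sec:back}

\emph{Notations:} The input space $\X$ is countable, for example $\mathbb Q^d$, and $\Z=\X\times\{0,1\}$. A classifier is any map $h:\X\to\{0,1\}$, and $\cH$ is a nonempty set of classifiers. The sample $S$ consists of $n\ge2$ i.i.d.\ points from a distribution $P$ on $\Z$. We write $\mu$ for the input marginal of $P$ and $\mu_S$ for the empirical distribution of the training inputs. Unless stated otherwise, $\ell$ is the 0-1 loss. The expected and empirical losses are $F(P,h)$ and $F(S,h)$.

The \emph{value set} of $h$ on $A\subseteq\X$ is $h(A)\subseteq\{0,1\}$. We say that $h$ \emph{crosses} $A$ if $h(A)=\{0,1\}$. All partitions are finite. For a partition $\Gamma$ of $\X$, let $\partial_\Gamma h$ be the union of the cells that $h$ crosses.

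\subsection{Robustness-based bounds}

Fix a partition $\Z_1,\dots,\Z_K$ of $\Z$. Let $n_i$ count the sample points in $\Z_i$, and let $T_S=\{i:n_i>0\}$. For $i\in T_S$ put
\[
\epsilon_i(h)=\sup_{s\in S\cap\Z_i,\ z\in\Z_i}|\ell(h,s)-\ell(h,z)|.
\]

\begin{theorem}[{\cite[Theorem 4]{TPV}}]\label{thm:tpv}
Let $h$ be learned from $S$. With probability at least $1-\delta$,
\begin{equation}\label{eq:tpv}
F(P,h)\le F(S,h)+\sum_{i\in T_S}\frac{n_i}{n}\epsilon_i(h)+g_2,
\end{equation}
where $g_2=(\sqrt2+1)\sqrt{|T_S|\ln(2K/\delta)/n}+2|T_S|\ln(2K/\delta)/n$.
\end{theorem}

We start from a partition $\Gamma$ of the inputs and use the cells $A\times\{y\}$ with $A\in\Gamma$ and $y\in\{0,1\}$. Without the split by label, every $\epsilon_i$ would equal $1$. With it, the robustness term in \eqref{eq:tpv} is exactly $\mu_S(\partial_\Gamma h)$.

\subsection{What counts as an improvement}

Theorem~\ref{thm:tpv} assumes nothing about the model or about how it was trained. We ask the same of any improvement. A bound may use a discrete random seed, independent of $S$, since the partitions in \cite{TPV} are drawn at random.

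\begin{definition}
A bound $B(S,h)$ is \emph{valid} if, for every $P$, with probability at least $1-\delta$ over the sample and the seed, $F(P,h)\le B(S,h)$ for all classifiers $h$.

It is \emph{flat} if $B(S,h)=F(S,h)+\mu_S(\partial_\Gamma h)+g$. Here $\Gamma$ is a partition of any size determined by the seed, and $g\ge0$ is any function of the seed and the sample.

It is \emph{local} if it selects a partition of $\X$ into at most $2n+1$ cells, using the seed and the training inputs, and depends on $h$ only through the value sets on those cells. Its dependence on the seed and the sample is arbitrary.
\end{definition}

Every flat bound is local, however many cells $\Gamma$ has. To see this, take the training inputs as singleton cells, keep what remains of each occupied cell, and merge the unoccupied cells. The same argument covers every function of the sample, the training losses and the numbers $\epsilon_i(h)$.

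We measure a bound by how much it exceeds the Bayes error. Set $\delta=1/n$ and define
\begin{equation}\label{eq:excess}
\Eloc(\cH)=\sup_\mu\ \inf_B\ \sup_{P,\,h^*}\ \E\big(B(S,h^*)-F(P,h^*)\big)_+ .
\end{equation}
The infimum is over valid local bounds. The inner supremum is over distributions $P$ with marginal $\mu$ and Bayes classifiers $h^*$ of $P$ that lie in $\cH$. Define $\Eflat(\cH)$ in the same way with valid flat bounds. Thus the partition may be designed with full knowledge of $\cH$ and $\mu$.

\subsection{Related work}

Kawaguchi et al.\ \cite{KDLH} introduced $g_2$. The multinomial deviation behind it has an empirical bound that is tight up to constants \cite{CKW}. These results concern a given partition and do not address the tradeoff with the robustness term. A later partition bound \cite{TP} sees the model only through its training error. A model that memorizes the sample shows that this information cannot support a useful bound that is valid in our sense. Bazinet et al.\ \cite{BZG} report that the bound of \cite{TP} is vacuous with random clusters.

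The closest results on the robustness term come from empirical process theory. Adams and Nobel \cite{AN} proved that, for a VC class and a fixed $\mu$, some partition makes $\mu(\partial_\Gamma h)$ uniformly small. Van Handel \cite{vH} showed that the VC dimension gives no quantitative control of this kind, using the projective planes of \cite{AHW}. We identify the classes that have a distribution-free rate, and we find that rate.

Partitions with few crossings are central to range searching. Crossings of pairs of points are controlled by the dual shatter function \cite{CW}. For larger cells, the exponent $d$ is known for halfspaces and semialgebraic sets in $\mathbb R^d$ \cite{Mat,AMS,TY}. The strong Erd\H{o}s--Hajnal property holds for semialgebraic and distal relations \cite{APPRS,CS} and for relations that admit cuttings \cite{CS26}. It can fail for graphs of large girth \cite{JNOS}. Iterating this property to obtain a good partition is a known idea \cite{CS}, and we use it. To our knowledge, the resulting minimax rates for error bounds and the occurrence of every real exponent are new.

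Our multiscale bound uses the telescoping argument familiar from Wasserstein estimates \cite{WB}. It is close in spirit to the penalty with which Scott and Nowak \cite{SN} reach the rate $n^{-1/d}$, up to logarithms, on dyadic cubes. Our construction borrows three tools: hypercontractivity \cite{OD}, the sampling of sparse instances from a geometric model \cite{FS}, and Gaussian threshold rounding \cite{KMS}.

\section{Crossings and convergence}\label{sec:main}

A useful cell has large mass and is rarely crossed. The following definition records the tradeoff between these demands.

\begin{definition}
For a distribution $\nu$ on $\cH$, let $\nu^\times(A)=\nu\{h:h\text{ crosses }A\}$. For $t\in(0,1)$ put
\[
\psi(t)=\psi_\cH(t)=\sup_{\mu,\nu}\ \min_{A:\ \mu(A)\ge t}\nu^\times(A),
\]
where $\mu$ and $\nu$ range over finitely supported distributions on $\X$ and $\cH$. The \emph{crossing exponent} of $\cH$ is
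\[
D=\inf\{s>0:\ \psi(t)\le t^{1/s}\text{ for some }t\in(0,1)\},\qquad\inf\emptyset=\infty .
\]
\end{definition}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\psi(t_0)\le t_0^{1/s}$, then $\psi(t)\le(t/t_0)^{1/s}$ for all $t$. Hence, for each $s>D$, we have $\psi(t)\le t^{1/s}$ for all small $t$.
\item[(b)] A finite class has $D=0$. An infinite class has $D\ge1$ and satisfies $\psi(t)\ge t^{1/D}$ for all $t$, where $t^{1/\infty}=1$.
\item[(c)] $D$ is finite if and only if $\cH$ has the \emph{weighted strong Erd\H{o}s--Hajnal property}: there is $c>0$ such that, for all finitely supported $\mu,\nu$, the map $(x,h)\mapsto h(x)$ is constant on some product $A\times\mathcal G$ with $\mu(A),\nu(\mathcal G)\ge c$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:basic}.

\subsection{Upper bounds}

The term $g_2$ charges for every occupied cell, including cells inside a large region where the loss is constant. Nested partitions avoid this charge.

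A \emph{partition tree} is a finite rooted tree whose nodes $v$ carry nonempty sets $\Z_v$. The root carries $\Z$, and the children of a node partition its set. Let $\pa(v)$ be the parent of $v$. Define $n_v$ and $\epsilon_v(h)$ as before, with $\epsilon_v(h)=0$ when $n_v=0$.

\begin{theorem}[Multiscale robustness]\label{thm:tree}
Fix any bounded loss and a partition tree with $N\ge1$ non-root nodes. With probability at least $1-\delta$, every model $h$ satisfies
\begin{equation}\label{eq:tree}
F(P,h)\le F(S,h)+\sum_{v\text{ leaf}}\frac{n_v}{n}\epsilon_v(h)
+\frac{\sqrt{2\ln(N/\delta)}}{n}\sum_{v\ne\text{root}}\sqrt{n_v}\,\epsilon_{\pa(v)}(h).
\end{equation}
\end{theorem}

For a tree of depth one and the 0-1 loss, the last term is at most $\sqrt{2|T_S|\ln(K/\delta)/n}\le g_2$. So \eqref{eq:tpv} is a valid flat bound. In a deeper tree, nothing is paid below a node on which the loss is constant.

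\begin{theorem}[Achievable rates]\label{thm:upper}
Let $D<\infty$, $s>\max\{D,1\}$ and $\delta=1/n$. For every $\mu$ there are a random partition and a random partition tree with the following properties. The right sides $B_1$ of \eqref{eq:tpv} and $B_2$ of \eqref{eq:tree} are valid local bounds. For every $P$ with marginal $\mu$, and every $h\in\cH$ learned from $S$ without access to the seed,
\begin{align*}
\E[B_1(S,h)-F(S,h)]&\le C\,n^{-1/(s+2)}\ln^2n,\\
\E[B_2(S,h)-F(S,h)]&\le C\,n^{-1/\max\{s,2\}}\ln^3n .
\end{align*}
The constant $C$ depends only on $\cH$ and $s$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:upper}.

\subsection{Lower bounds}

The next two theorems, proved in Appendix~\ref{app:lower}, show that these exponents cannot be improved.

\begin{theorem}[Finite exponent]\label{thm:lower}
If $D<\infty$, then for all $n\ge400$,
\[
\Eflat(\cH)\ge\tfrac1{40}\,n^{-1/(D+2)},\qquad
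\Eloc(\cH)\ge\tfrac1{40}\,n^{-1/\max\{D,2\}} .
\]
\end{theorem}

When $D=\infty$ we can allow the bound much more freedom. A \emph{$k$-query bound} sees the seed and the labeled sample. It learns about $h$ by asking for at most $k$ value sets $h(A)$, and each set $A$ may depend on the earlier answers. A local bound is a $(2n+1)$-query bound.

\begin{theorem}[Vacuousness]\label{thm:vac}
Let $D=\infty$. For all $n,k$ and $\tau\in(0,1)$ there is an input distribution $\mu$ with the following property. For every valid $k$-query bound $B$ there is $h^*\in\cH$ such that, when $x\sim\mu$ and $y=h^*(x)$,
\[
F(P,h^*)=0\qquad\text{and}\qquad\Pr\big(B(S,h^*)\ge1-\tau\big)\ge1-\delta-\tau .
\]
\end{theorem}

\subsection{Tightness}

\begin{corollary}\label{cor:main}
If $\cH$ has the weighted strong Erd\H{o}s--Hajnal property, then
\[
\Eflat(\cH)=n^{-1/(D+2)+o(1)},\qquad\Eloc(\cH)=n^{-1/\max\{D,2\}+o(1)} .
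\]
Otherwise both quantities are at least $1-1/n$ for every $n$.
\end{corollary}

So a modest guarantee at one sample size, $\Eloc(\cH)<1-1/n$, already forces polynomial convergence. For every infinite class with finite $D$, flat bounds lose a power of $n$ against the multiscale bound. This loss persists even with the best valid choice of $g$.

\section{Evaluation of the exponent}\label{sec:eval}

\subsection{Every exponent occurs}

In Euclidean examples the exponent is a dimension. One might therefore expect it to be an integer, or to follow the growth of the class on finite sets. Both expectations are wrong.

Recall that the \emph{shatter function} of $\cH$ at $k$ is the largest number of patterns that its members produce on $k$ inputs. The \emph{dual shatter function} exchanges the roles of inputs and classifiers.

\begin{theorem}[Possible exponents]\label{thm:spec}
For every $D\in[1,\infty]$ there is a class with crossing exponent exactly $D$ whose VC dimension is at most $2$ and whose shatter function and dual shatter function are at most $k^{1+o(1)}$.
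\end{theorem}

Both shatter functions grow with the same exponent as for thresholds on a line. Yet by Corollary~\ref{cor:main}, the best local bound can converge at the rate $n^{-\alpha+o(1)}$ for any prescribed $\alpha\in(0,1/2]$, or be vacuous.

In the construction, an input is a small set of features, and a classifier tests whether one feature is present. The features are points of a Boolean cube, and the features of one input have a common correlation $\rho$. Hypercontractivity shows that a large set of inputs must involve many features, which gives the lower bound on $D$. The upper bound is harder because it must hold for all $\mu$ and $\nu$. A random Gaussian threshold finds a good cell unless $\nu$ concentrates near the inputs. We choose the inputs so sparsely that, in this remaining case, a constant fraction of the mass lies on a forest. The proof is in Appendix~\ref{app:spec}.

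\subsection{Neural networks}

For networks, the exponent follows from known results on polynomial partitioning; see Appendix~\ref{app:ex}.

\begin{proposition}\label{prop:relu}
Let $\X=\mathbb Q^d$. Suppose that $\cH$ contains the axis-parallel thresholds, and that its members are Boolean combinations of a bounded number of polynomial inequalities of bounded degree. Then $D=d$.
\end{proposition}

This covers linear classifiers and fully connected ReLU networks of any fixed architecture. For $d\ge2$, the optimized bound of \cite{TPV} has worst-case rate $n^{-1/(d+2)+o(1)}$, and the best local bound has rate $n^{-1/d+o(1)}$. Counting only occupied cells therefore does not remove the curse of dimensionality in the worst case.

\section{Conclusion}\label{sec:conc}

We have determined, up to a factor $n^{o(1)}$, how far the local robustness bound of \cite{TPV} can be improved for each class of binary classifiers. A better partition gives the exponent $1/(D+2)$, and a better uncertainty term of the same form adds nothing to it. Weighting the uncertainty by robustness at several scales gives $1/\max\{D,2\}$, which is optimal among local bounds.

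The results have three limitations. First, they are minimax statements, so the hard distribution may change with $n$. They do not prove vacuousness on any particular dataset. Second, the partitions in Theorem~\ref{thm:upper} are built from $\mu$, and we give no efficient algorithm for finding them. The resulting bounds remain valid if $\mu$ is misspecified, but may then converge more slowly. Third, the lower bounds do not cover methods that use held-out data or a known membership $h\in\cH$. In particular, they do not apply to the two bounds of \cite{TPV} that involve local expectations.

It remains open which classes allow optimal partitions to be learned from unlabeled data, and what replaces the crossing exponent for real-valued losses.

\appendix

\section{Properties of the crossing exponent}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The function $\psi$ is nondecreasing. We claim that $\psi(tt')\le\psi(t)\psi(t')$. Given $\mu,\nu$, choose $A$ with $\mu(A)\ge t$ and $\nu^\times(A)\le\psi(t)$. If $\nu^\times(A)=0$, this set suffices. Otherwise apply the definition of $\psi(t')$ to $\mu$ conditioned on $A$ and to $\nu$ conditioned on crossing $A$. The resulting set $A'$ can be taken inside $A$. Every classifier that crosses $A'$ then crosses $A$, so $\mu(A')\ge tt'$ and $\nu^\times(A')\le\psi(t)\psi(t')$.

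For $t_0^{j+1}<t\le t_0^j$ we obtain $\psi(t)\le t_0^{j/s}\le(t/t_0)^{1/s}$. For the second assertion, apply this with an admissible exponent smaller than $s$.

(b) Call two inputs equivalent if no member of $\cH$ separates them. A finite class has at most $2^{|\cH|}$ equivalence classes, and none is crossed. Hence $\psi(2^{-|\cH|})=0$ and $D=0$.

An infinite class has infinitely many equivalence classes. Take $m\ge3$ inequivalent inputs. By splitting one group at a time, we find at most $m-1$ classifiers that separate all of them. The uniform distributions on these inputs and classifiers give $\psi(2/m)\ge1/m$. With (a), this forces $D\ge1$. Finally, $\psi(t)>t^{1/s}$ for every $s<D$, and we let $s$ increase to $D$.

(c) The property gives $\psi(c)\le1-c$, where we may take $c<1$, so $D<\infty$. Conversely, suppose $\psi(t)<1$. For any $\mu,\nu$, choose $A$ with $\mu(A)\ge t$ and $\nu^\times(A)\le\psi(t)$. Classifiers of total weight at least $(1-\psi(t))/2$ take the same constant value on $A$.
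\end{proof}

\section{Proofs of the upper bounds}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Put $p_v=P(\Z_v)$ and $\hat p_v=n_v/n$. For $q>p$, the Bernoulli relative entropy satisfies
\[
\mathrm{kl}(q\|p)=\int_p^q\frac{q-x}{x(1-x)}\,dx\ge\frac{(q-p)^2}{2q}.
\]
By Chernoff's bound and a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:chern}
\hat p_v-p_v\le\frac{\sqrt{2n_v\ln(N/\delta)}}{n}\qquad\text{for all non-root }v.
\end{equation}
Fix $h$ and let $u_v=\sup_{z\in\Z_v}\ell(h,z)$. The function
\[
f=u_{\rm root}-\sum_{v\ne\text{root}}(u_{\pa(v)}-u_v)\one_{\Z_v}
\]
equals $u_v$ on each leaf $v$, so it dominates the loss. Comparing its expectation with its empirical mean gives
\[
F(P,h)\le\sum_{v\text{ leaf}}\hat p_vu_v+\sum_{v\ne\text{root}}(u_{\pa(v)}-u_v)(\hat p_v-p_v).
\]
The first sum is at most $F(S,h)+\sum_{v\text{ leaf}}\hat p_v\epsilon_v(h)$. In the second sum, $u_{\pa(v)}-u_v\ge0$, so the terms with $n_v=0$ are nonpositive. If $\Z_v$ contains a sample point $z$, then $u_{\pa(v)}-u_v\le u_{\pa(v)}-\ell(h,z)\le\epsilon_{\pa(v)}(h)$. Now apply \eqref{eq:chern}.
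\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: one split.} Since $s>\max\{D,1\}$, Lemma~\ref{lem:basic}(a) gives an integer $b\ge2$ such that $t=2\ln b/b$ satisfies $\psi(t)+1/b\le b^{-1/s}$.

Let $\mu',\nu'$ be finitely supported. From the support of $\mu'$, remove $b-1$ sets in turn, stopping early if nothing remains. Choose each set to hold at least a fraction $t$ of the remaining mass and to have crossing probability at most $\psi(t)$. The remainder has mass at most $(1-t)^{b-1}\le1/b$. We obtain a partition of the support into at most $b$ cells with
\begin{equation}\label{eq:split}
\sum_A\mu'(A)\,(\nu')^\times(A)\le b^{-1/s},\qquad\sum_A b^{-1}(\nu')^\times(A)\le b^{-1/s}.
\end{equation}

\emph{Step 2: a random hierarchy.} Let $J=\lfloor\log_bn\rfloor$. Choose a finite subset $X_0$ of the support of $\mu$ with $\mu(X_0)\ge1-1/n$. A \emph{hierarchy} is a sequence of partitions $\Gamma_0=\{X_0\},\Gamma_1,\dots,\Gamma_J$ of $X_0$, each obtained by splitting every previous cell into at most $b$ parts. Put
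\[
\kappa_j(h)=\sum_{A\in\Gamma_j:\ h\text{ crosses }A}\big(\mu(A)+b^{-j}\big).
\]
Given a finitely supported $\nu$, split each cell $A$ by Step 1, with $\mu$ conditioned on $A$ and $\nu$ conditioned on crossing $A$. Leave $A$ whole if $\nu^\times(A)=0$. A classifier that crosses a part of $A$ crosses $A$, so \eqref{eq:split} gives $\E_\nu\kappa_{j+1}\le b^{-1/s}\E_\nu\kappa_j$. Since $\kappa_0\le2$,
\[
\E_{h\sim\nu}\sum_{j=0}^Jb^{j/s}\kappa_j(h)\le2(J+1).
\]
There are finitely many hierarchies and finitely many restrictions of $\cH$ to $X_0$. The minimax theorem therefore gives a random hierarchy with
\begin{equation}\label{eq:kappa}
\E\kappa_j(h)\le2(J+1)b^{-j/s}\qquad\text{for all }h\in\cH\text{ and }j\le J.
\end{equation}
This hierarchy is the seed. A learned $h$ is independent of it, so \eqref{eq:kappa} holds for that $h$ too.

\emph{Step 3: counts.} Put $\Lambda=\ln(6n^3)\ge2$ and $n_A=n\mu_S(A)$. Since $\E e^{n_A}\le e^{2n\mu(A)}$, we have $\Pr(n_A>2n\mu(A)+\Lambda)\le e^{-\Lambda}$. The hierarchy has at most $2n$ cells in total, and $nb^{-j}\ge1$. Thus, outside an event of probability at most $n^{-2}$,
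\begin{equation}\label{eq:counts}
\sum_{A\in\Gamma_j:\ h\text{ crosses }A}n_A\le\Lambda n\,\kappa_j(h)\qquad\text{for all }h\text{ and }j.
\end{equation}
Both bounds below always exceed $F(S,h)$ by $O(\Lambda^2)$ at most. The exceptional event therefore contributes $O(\Lambda^2/n^2)$ to the expectations.

\emph{Step 4: the flat bound.} Take the largest $j$ with $b^j\le n^{s/(s+2)}$, and use $\Gamma_j$ together with the cell $\X\setminus X_0$. Under \eqref{eq:counts},
\[
B_1-F(S,h)\le\mu_S(\X\setminus X_0)+\Lambda\kappa_j(h)+O\big(\Lambda\sqrt{b^j/n}\big).
\]
By \eqref{eq:kappa}, the expectation is $O(n^{-1/(s+2)}\ln^2n)$.

\emph{Step 5: the multiscale bound.} Give the root the children $X_0\times\{y\}$ and $(\X\setminus X_0)\times\{y\}$ for $y\in\{0,1\}$, omitting empty sets. Attach a copy of the hierarchy at each $X_0\times\{y\}$. Then $N\le6n$, so $\ln(N/\delta)\le\Lambda$. The leaves come from at most $n+1$ input cells. Splitting off the training inputs as singletons shows that $B_2$ is local.

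At most $b^j\kappa_j(h)$ cells of $\Gamma_j$ are crossed, and each has at most $2b$ children in the two copies. The Cauchy--Schwarz inequality and \eqref{eq:counts} give
\[
B_2-F(S,h)\le\mu_S(\X\setminus X_0)+\Lambda\kappa_J(h)+\sqrt{8\Lambda/n}
+2\Lambda\sum_{j<J}\sqrt{b^{j+1}/n}\ \kappa_j(h).
\]
Take expectations and use \eqref{eq:kappa}, together with $b^J>n/b$ and $b^{j(1/2-1/s)}n^{-1/2}\le n^{-1/\max\{s,2\}}$. Validity of both bounds follows from Theorem~\ref{thm:tree}, applied for each value of the seed.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

For a partition $\Gamma$, let $h^\Gamma$ equal $1-h$ on $\partial_\Gamma h$ and $h$ elsewhere. Then $h$ and $h^\Gamma$ have the same value set on every cell of $\Gamma$. If the label is $h(x)$ flipped independently with probability $\eta<1/2$, then $h$ is a Bayes classifier and
\begin{equation}\label{eq:flip}
F(P,h^\Gamma)=F(P,h)+(1-2\eta)\,\mu(\partial_\Gamma h).
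\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Local bounds, $D\le2$.} Let $\mu$ be a point mass and fix $h\in\cH$. Let $P_0$ and $P_1$ have noise levels $\eta_0=1/4$ and $\eta_1=1/4+1/(8\sqrt n)$. Then
\[
\mathrm{KL}(P_1^n\|P_0^n)\le\frac{n(\eta_1-\eta_0)^2}{\eta_0(1-\eta_0)}=\frac1{12}.
\]
By Pinsker's inequality, the total variation distance is below $1/4$. A valid bound satisfies $B(S,h)\ge\eta_1$ with probability at least $1-\delta$ under $P_1$, and hence at least $3/4-\delta\ge1/2$ under $P_0$. So $\Eloc\ge1/(16\sqrt n)$. Since $\Eflat\ge\Eloc$, this also settles flat bounds when $D=0$.

For the other cases $D\ge1$. Given $t$, Lemma~\ref{lem:basic}(b) provides $\mu,\nu$ such that
\begin{equation}\label{eq:hard}
\mu(A)\ge t\quad\Longrightarrow\quad\nu^\times(A)\ge\tfrac12t^{1/D}.
\end{equation}
Draw $h\sim\nu$ and generate the labels from $h$ with noise level $1/4$. It suffices to bound the excess from below on average over $h$.

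\emph{Local bounds, $D>2$.} Take $t=1/(6n)$. The partition $\Gamma$ depends only on the seed and the inputs, so it is independent of $h$. It has at most $3n$ cells, so cells of mass at least $t$ carry at least half of the mass. By \eqref{eq:hard},
\[
\E\mu(\partial_\Gamma h)\ge\tfrac14(6n)^{-1/D}\ge\tfrac1{10}n^{-1/D}.
\]
On the event of validity, $B(S,h)=B(S,h^\Gamma)\ge F(P,h^\Gamma)$. By \eqref{eq:flip}, the expected excess is at least
$\frac12\big(\frac1{10}n^{-1/D}-\frac1n\big)\ge\frac1{40}n^{-1/D}$.

\emph{Flat bounds, $D\ge1$.} Take $t=n^{-D/(D+2)}$, so that $nt\ge1$ and $t^{1/D}=(nt)^{-1/2}=n^{-1/(D+2)}$. Let $G$ be the maximum of $F(P,f)-F(S,f)$ over classifiers $f$ that are constant on each cell of $\Gamma$. Write $P_S$ for the empirical distribution and $d_{A,y}=(P-P_S)(A\times\{y\})$. These numbers sum to zero, so
\[
G=\sum_{A\in\Gamma}\max\{d_{A,0},d_{A,1}\}=\frac1{2n}\sum_{A\in\Gamma}|W_A|,\qquad W_A=n(d_{A,1}-d_{A,0}).
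\]
In particular $0\le G\le1$. Such classifiers $f$ have no robustness term, so validity forces $g\ge G$ with probability at least $1-\delta$. Since $g\ge0$, and since the empirical quantities are unbiased given $h$ and $\Gamma$,
\begin{equation}\label{eq:flatlow}
\E[B(S,h)-F(P,h)]\ge\E\mu(\partial_\Gamma h)+\E G-\delta .
\end{equation}

Condition on $\Gamma$. If cells of mass at least $t$ carry at least half of the mass, then \eqref{eq:hard} gives $\E\mu(\partial_\Gamma h)\ge t^{1/D}/4$.

Otherwise, fix $h$ and consider a cell with $0<p=\mu(A)<t$. Up to sign, $W_A$ is a centered sum of $n$ independent copies of $\xi=\one_A(x)(2y-1)$. We have $\E\xi^2=p$ and $|\E\xi|\le p/2$, so the variance $v$ of $\xi$ lies in $[3p/4,p]$. Also $\E W_A^2=nv$ and $\E W_A^4\le3(nv)^2+4nv$. H\"older's inequality gives
\[
\E|W_A|\ge\frac{(\E W_A^2)^{3/2}}{(\E W_A^4)^{1/2}}\ge\frac{nv}{\sqrt{3nv+4}}\ge\frac{3np}{4\sqrt{7nt}}.
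\]
These cells carry at least half of the mass. Hence $\E G\ge\frac{3}{16\sqrt{7nt}}\ge\frac1{15}(nt)^{-1/2}$.

Averaging over $\Gamma$, the right side of \eqref{eq:flatlow} is at least $\frac1{15}n^{-1/(D+2)}-\frac1n\ge\frac1{40}n^{-1/(D+2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vac}]
Fix the seed and the training inputs. There are $2^n$ labelings, and each query has at most three possible answers. So at most $2^n3^k$ sets can ever be queried. Let $\Gamma$ be the partition that they generate. It has at most $K=2^{2^n3^k}$ cells, and it depends on neither the labels nor the model.

Put $t=\tau^2/(2K)$. Since $\psi(t)=1$, there are $\mu,\nu$ such that every set of mass at least $t$ has crossing probability at least $1-\tau^2/2$. For $h\sim\nu$ we get
\[
\E[1-\mu(\partial_\Gamma h)]\le Kt+\tau^2/2=\tau^2 .
\]
Some fixed $h^*\in\cH$ satisfies the same inequality. By Markov's inequality, $\mu(\partial_\Gamma h^*)\ge1-\tau$ with probability at least $1-\tau$. Every possible query is a union of cells of $\Gamma$, so $h^*$ and $(h^*)^\Gamma$ give the same answers. Validity and \eqref{eq:flip} with $\eta=0$ complete the proof.
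\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By Lemma~\ref{lem:basic}(c), the two cases are $D<\infty$ and $D=\infty$. The lower bounds follow from Theorem~\ref{thm:lower}, and from Theorem~\ref{thm:vac} with $\tau\to0$. For the upper bounds, note that $\E|F(S,h^*)-F(P,h^*)|\le n^{-1/2}$. If $D\ge1$, let $s$ decrease to $D$ in Theorem~\ref{thm:upper}. If $D=0$, the class is finite. Use the fixed partition into equivalence classes, for which no cell is crossed and $g_2=O(\sqrt{\ln n/n})$.
\end{proof}

\section{Proof that every exponent occurs}\label{app:spec}

\subsection{Forests and disjoint unions}

The \emph{incidence graph} of a class joins an input $x$ to a classifier $h$ when $h(x)=1$.

\begin{lemma}\label{lem:forest}
If the incidence graph is a forest, then $\psi(t)\le16t$.
\end{lemma}

\begin{proof}
Restrict the graph to the supports of $\mu$ and $\nu$. We may assume $t\le1/4$. We may also assume that every input has mass below $t$, since a singleton is never crossed. Root each component that contains an input at an input. The inputs then have depth $0$ or $2$ modulo $4$, and one of these two groups, $X'$, has mass at least $1/2$.

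Within $X'$, a classifier is adjacent to at most one input, or to exactly its own children. The sets of children are disjoint, so we can order $X'$ to make each of them an interval. Cut this order into consecutive blocks of mass in $[t,2t)$, discarding a remainder of mass below $t$. There are at least $(1/2-t)/(2t)\ge1/(8t)$ blocks, and each classifier crosses at most two. Some block has crossing probability at most $16t$.
\end{proof}

Given classes $\cH_r$ on disjoint finite sets $X_r$, their \emph{disjoint union} is the class on $\bigcup_rX_r$ obtained by extending every classifier by zero.

\begin{lemma}\label{lem:union}
Let $s\ge1$ and $t_0\in(0,1)$. If $\psi_{\cH_r}(t_0)\le t_0^{1/s}$ for all but finitely many $r$, then the disjoint union has crossing exponent at most $s$.
\end{lemma}

\begin{proof}
There is one constant $C$ with $\psi_{\cH_r}(t)\le Ct^{1/s}$ for all $r$ and $t$. For the non-exceptional $r$ this is Lemma~\ref{lem:basic}(a). For the others, use that $\psi_{\cH_r}(t)=0$ when $t\le1/|X_r|$.

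Fix $\mu,\nu$ and $t\le1/4$. Let $\mu_r$ and $\nu_r$ be the masses of $X_r$ and $\cH_r$, where the zero classifier is counted only once. Suppose the sets $X_r$ with $\mu_r\le t$ carry at least half of the mass. Group them into at least $1/(8t)$ blocks of mass in $[t,2t)$. Each classifier crosses at most one block, so some block has crossing probability at most $8t$.

Otherwise some $r$ has $\mu_r>t$ and $\nu_r\le2\mu_r$. Inside $X_r$ there is a set of mass at least $t$ whose crossing probability is at most $\nu_rC(t/\mu_r)^{1/s}\le2Ct^{1/s}$. Thus $\psi(t)=O(t^{1/s})$ for the union.
\end{proof}

\subsection{A sparse hypergraph in the cube}

Fix $D\in(1,\infty)$. Choose an integer $\Delta>D$, and define $\rho\in(0,1)$ by
\[
D=\frac{\Delta}{1+(\Delta-1)\rho}.
\]
Let $V=\{-1,1\}^m$, $N=2^m$ and $\langle u,v\rangle=\frac1m\sum_iu_iv_i$. Let $\pi$ be the uniform distribution on $V$. Norms of functions are taken with respect to $\pi$. A $\sigma$-copy of a point flips each coordinate independently with probability $(1-\sigma)/2$, and $T_\sigma$ is the corresponding transition matrix. Its eigenvalues are $\sigma^j$ with multiplicities $\binom mj$. The Bonami--Beckner inequality \cite[Chapters 9--10]{OD} states that
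\[
\|T_\sigma f\|_q\le\|f\|_{1+\sigma^2(q-1)}\qquad(q\ge1,\ 0\le\sigma\le1).
\]

Draw a uniform point of $V$, and let $Q$ be the law of $\Delta$ conditionally independent $\sqrt\rho$-copies $(v_1,\dots,v_\Delta)$ of it. For $a\ne b$, the pair $(v_a,v_b)$ has probability matrix $T_\rho/N$. The inequality gives, for $R\subseteq V$ and $a\ne b$,
\begin{align}
Q(R^\Delta)&=\|T_{\sqrt\rho}\one_R\|_\Delta^\Delta\le\pi(R)^D,\label{eq:hc1}\\
\E f(v_a)g(v_b)&\le\|T_{\sqrt\rho}f\|_2\,\|T_{\sqrt\rho}g\|_2\le\|f\|_{1+\rho}\|g\|_{1+\rho}.\label{eq:hc2}
\end{align}

An \emph{edge} is a $\Delta$-element subset of $V$. A \emph{cycle of length} $k\ge2$ consists of distinct edges $e_1,\dots,e_k$ and distinct vertices $u_1,\dots,u_k$ with $u_i,u_{i+1}\in e_i$, where indices are cyclic. Given an integer $r$, a vertex $w$ is \emph{near} an edge $e$ if $|\langle w,v\rangle|>1/r$ for some $v\in e$.

\begin{lemma}\label{lem:hyper}
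For every integer $r\ge2$ there are $m\ge r$ and a nonempty set $E_r$ of edges such that:
\begin{enumerate}
\item[(i)] every $R\subseteq V$ contains at most a fraction $\pi(R)^D+1/r$ of the edges;
\item[(ii)] $|\langle u,v\rangle-\rho|\le1/r$ for distinct vertices $u,v$ of the same edge;
\item[(iii)] there is no cycle of length at most $r$;
\item[(iv)] for all $w_1,\dots,w_r\in V$, the edges near at least one $w_i$ contain no cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $L\ge4r^2(r+1)/(1-\rho)$. Draw $M=mN$ independent tuples from $Q$, and let $m\to\infty$ with $r,L,\Delta,\rho$ fixed.

\emph{Frequencies.} By \eqref{eq:hc1} and Hoeffding's inequality, every $R$ contains at most a fraction $\pi(R)^D+1/(2r)$ of the tuples, except with probability $2^Ne^{-M/(2r^2)}\to0$. By the law of large numbers, the expected number of tuples that have a repeated entry or violate (ii) is $o(M)$.

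\emph{Short cycles.} A \emph{chain of length} $k$ is a sequence of $k$ distinct tuple indices, with positions $a_i\ne b_i$ in the $i$th tuple, such that entry $b_i$ of each tuple equals entry $a_{i+1}$ of the next. It is \emph{closed} if this also holds between the last tuple and the first. For $2\le k\le L$, the expected number of closed chains is at most
\[
M^k\Delta^{2k}\operatorname{tr}\big((T_\rho/N)^k\big)=(m\Delta^2)^k(1+\rho^k)^m=o(M).
\]

\emph{Long chains.} Fix $w_1,\dots,w_r$ and let $U=\{v:\max_i|\langle v,w_i\rangle|>1/r\}$. Hoeffding's inequality gives $\pi(U)\le2re^{-m/(2r^2)}$. Put
\[
\theta=\big(2re^{-m/(2r^2)}\big)^{(1-\rho)/2}.
\]
For positions $a\ne b$ and any position $c$, define the matrix $W(u,v)=Q(v_a=u,\ v_b=v,\ v_c\in U)$. Apply H\"older's inequality with $p=2/(1+\rho)$, and then apply \eqref{eq:hc2} to $|f|^p$ and $|g|^p$. This gives
\[
|f^\top Wg|\le\big(\E|f(v_a)|^p|g(v_b)|^p\big)^{1/p}\,\pi(U)^{1-1/p}\le\theta\,\|f\|_2\|g\|_2 .
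\]
So the Euclidean operator norm of $W$ is at most $\theta/N$.

Fix $L$ distinct tuple indices and positions $a_i\ne b_i$ and $c_i$ in each tuple. The probability that they form a chain with every entry $c_i$ in $U$ is $\one^\top W_1\cdots W_L\one$, for matrices $W_i$ of the above form. This is at most $N(\theta/N)^L$. Summing over the indices, the positions and all $w_1,\dots,w_r$ gives at most
\[
N^rM^L\Delta^{3L}\cdot N(\theta/N)^L=2^{m(r+1)}(m\Delta^3\theta)^L .
\]
This tends to zero, because $\theta^L=O(e^{-m(r+1)})$. Hence, with probability tending to one, no choice of $w_1,\dots,w_r$ admits a chain of length $L$ all of whose tuples meet $U$.

\emph{Deletion.} Delete every tuple that has a repeated entry, violates (ii), or lies on a closed chain of length between $2$ and $L$. By Markov's inequality, there are outcomes in which the frequency and long-chain conclusions hold and only $o(M)$ tuples are deleted. The remaining tuples give distinct edges, since no two share two vertices. For large $m$ they satisfy (i)--(iii). A cycle violating (iv) would be longer than $L$, so it would contain an excluded chain.
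\end{proof}

\subsection{The exponent of the construction}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
For $D=1$, take the indicators of singletons on $\mathbb N$ and apply Lemmas~\ref{lem:forest} and~\ref{lem:basic}(b).

Now let $1<D<\infty$. Let $\cH_r$ be the class on the input space $E_r$ with classifiers $h_v(e)=\one[v\in e]$, for $v\in V$. Let $\cH$ be the disjoint union of these classes over $r\ge2$. We represent distributions on $\cH_r$ by distributions on $V$.

\emph{Lower bound.} Let $\mu$ be uniform on $E_r$ and let $\nu=\pi$. Suppose $\mu(A)\ge t>1/r$, and let $R$ be the union of the edges in $A\cap E_r$. Property (i) gives $\pi(R)\ge(t-1/r)^{1/D}$. For $v\in R$, the classifier $h_v$ crosses $A$ unless $v$ lies in every edge of $A\cap E_r$. There are at most $\Delta$ such vertices. Therefore
\begin{equation}\label{eq:speclow}
\psi_\cH(t)\ge(t-1/r)^{1/D}-\Delta2^{-r}.
\end{equation}
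Letting $r\to\infty$ gives $\psi_\cH(t)\ge t^{1/D}$ for all $t$. So the exponent is at least $D$.

\emph{Upper bound.} Fix $s>D$. Let $(G_1,\dots,G_\Delta)$ be a centered Gaussian vector with covariance $\Sigma=(1-\rho)I+\rho\one\one^\top$. For $a\ge1$ put
\[
\gamma=\Pr(G_1\ge a)\le e^{-a^2/2},\qquad q=\Pr(G_1\ge a,\dots,G_\Delta\ge a)\le\gamma .
\]
We have $\one^\top\Sigma^{-1}\one=D$. Integrating the Gaussian density over $[a,a+1]^\Delta$ therefore gives $q\ge e^{-Da^2/2-O(a)}$. Fix $a$ so large that
\[
32\gamma\le(q/8)^{1/s}.
\]
We will show that $\psi_{\cH_r}(q/8)\le32\gamma$ for all large $r$. By Lemma~\ref{lem:union}, the exponent of $\cH$ is then at most $s$, as required.

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$, and put $R=\{v\in V:\zeta\cdot v\ge a\sqrt m\}$. The variables $\zeta\cdot v/\sqrt m$ have covariances $\langle u,v\rangle$. Gaussian orthant probabilities are continuous in the covariance matrix at a nonsingular matrix. By (ii), the following therefore holds for all large $r$, every edge $e$, and every $w$ not near $e$:
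\begin{equation}\label{eq:gauss}
q/2\le\Pr(e\subseteq R)\le2q,\qquad\Pr(e\subseteq R,\ w\in R)\le2q\gamma .
\end{equation}
Assume also that $r\ge1/\gamma$. Given any $\mu$ on $E_r$ and $\nu$ on $V$, call an edge \emph{good} if the vertices near it have $\nu$-mass at most $\gamma$.

\emph{Case 1: good edges have mass at least $1/2$.} Let $A$ be the set of good edges contained in $R$. By \eqref{eq:gauss}, $\E\mu(A)\ge q/4$. For a good edge $e$, treating near and other vertices separately gives
\[
\E\big[\one[e\subseteq R]\,\nu(R)\big]\le2q\gamma+2q\gamma .
\]
Hence
\[
\E\Big[\mu(A)\Big(1-\frac{\nu(R)}{32\gamma}\Big)\Big]\ge\frac q4-\frac q8=\frac q8 .
\]
Some outcome has $\mu(A)\ge q/8$ and $\nu(R)\le32\gamma$. Only classifiers $h_v$ with $v\in R$ can cross $A$, so $\nu^\times(A)\le32\gamma$.

\emph{Case 2: the other edges have mass at least $1/2$.} Draw $w_1,\dots,w_r$ independently from $\nu$. An edge that is not good is near one of them with probability at least $1-(1-\gamma)^r\ge1/2$. So, for some choice of $w_1,\dots,w_r$, the set $E'$ of edges near them has mass at least $1/4$. By (iv), the class restricted to $E'$ has a forest as its incidence graph. Apply Lemma~\ref{lem:forest} to $\mu(\cdot\mid E')$ with $t=2\gamma$. We obtain $A\subseteq E'$ with $\mu(A)\ge\gamma/2\ge q/8$ and $\nu^\times(A)\le32\gamma$.

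Thus the exponent is exactly $D$.

\emph{The case $D=\infty$.} For each $r\ge2$, build $\cH_r$ with target exponent $r$ and $\Delta=r+1$, and take the disjoint union. The argument for \eqref{eq:speclow} gives $\psi(t)\ge(t-1/r)^{1/r}-(r+1)2^{-r}$, which tends to $1$.

\emph{VC dimension and shatter functions.} By (iii), two classifiers cannot both equal $1$ on the same two inputs. So no three inputs are shattered.

Fix $j\ge2$ and a set of $k$ inputs. The classes $\cH_r$ with $r<2j$ contribute a number of patterns bounded independently of $k$. At most $k+1$ patterns have fewer than two ones. From each other pattern choose two inputs on which it equals $1$. By (iii), these pairs are distinct and form a graph on $k$ vertices with no cycle of length at most $2j$. Such a graph has $O(k^{1+1/j})$ edges, by the Moore bound. Since $j$ is arbitrary, the shatter function is at most $k^{1+o(1)}$. Exchanging inputs and classifiers proves the same for the dual shatter function.
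\end{proof}

\section{Proof for neural networks}\label{app:ex}

We use the case $k=1$ of \cite[Theorem 1.3]{TY}. For fixed $d$ and $p$, and every $\varepsilon\in(0,1)$, a finite set $Y\subset\mathbb R^d$ has a partition into $O(\varepsilon^{-d})$ parts with the following property. For every classifier determined by the signs of polynomials whose degrees sum to at most $p$, the crossed parts contain at most $\varepsilon|Y|$ points.

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
Fix finitely supported $\mu,\nu$. Write the classifiers in the support of $\nu$ as Boolean combinations of conditions $f\ge0$. Adding a small positive constant to each $f$ changes no truth value on the support of $\mu$, and leaves no support point on a zero set. Replace each support point $x$ by a tiny finite cluster on which the signs agree with those at $x$. Choose the cluster sizes so that this cluster is at most a fraction $2\mu(x)$ of the union $Y$.

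Apply the cited theorem to obtain $K=O(\varepsilon^{-d})$ parts. Parts of size at least $|Y|/(2K)$ contain at least half of $Y$. One of them therefore has crossing probability at most $2\varepsilon$. The support points whose clusters meet this part form a set $A$ with $\mu(A)\ge1/(4K)$ and $\nu^\times(A)\le2\varepsilon$. Hence $D\le d$.

Conversely, let $\mu$ be uniform on $\{1,\dots,m\}^d$. Let $\nu$ be uniform on the thresholds $\one[x_i>j]$ with $1\le i\le d$ and $1\le j\le m$. Suppose $\mu(A)\ge t$, and let the bounding box of the grid points in $A$ have $w_i$ points along axis $i$. Then $\prod_iw_i\ge tm^d$. The inequality of arithmetic and geometric means gives
\[
\nu^\times(A)\ge\frac1{dm}\sum_{i=1}^d(w_i-1)\ge t^{1/d}-\frac1m .
\]
Letting $m\to\infty$ shows that $D\ge d$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{XM} H. Xu and S. Mannor. Robustness and generalization. \emph{Machine Learning} 86 (2012).
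\bibitem{KDLH} K. Kawaguchi, Z. Deng, K. Luh and J. Huang. Robustness implies generalization via data-dependent generalization bounds. ICML (2022).
\bibitem{TPV} K. Than, D. Phan and G. Vu. Gentle local robustness implies generalization. arXiv preprint (December 2024).
\bibitem{CKW} D. Cohen, A. Kontorovich and G. Wolfer. Learning discrete distributions with infinite support. NeurIPS (2020).
\bibitem{TP} K. Than and D. Phan. Non-vacuous generalization bounds for deep neural networks without any modification to the trained models. arXiv:2503.07325.
\bibitem{BZG} M. Bazinet, V. Zantedeschi and P. Germain. Bound to disagree: generalization bounds via certifiable surrogates. arXiv:2602.23128.
\bibitem{AN} T. Adams and A. Nobel. Uniform approximation of Vapnik--Chervonenkis classes. \emph{Bernoulli} 18 (2012).
\bibitem{vH} R. van Handel. The universal Glivenko--Cantelli property. \emph{Probab. Theory Related Fields} 155 (2013).
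\bibitem{AHW} N. Alon, D. Haussler and E. Welzl. Partitioning and geometric embedding of range spaces of finite Vapnik--Chervonenkis dimension. SoCG (1987).
\bibitem{CW} B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete Comput. Geom.} 4 (1989).
\bibitem{Mat} J. Matou\v{s}ek. Efficient partition trees. \emph{Discrete Comput. Geom.} 8 (1992).
\bibitem{AMS} P. Agarwal, J. Matou\v{s}ek and M. Sharir. On range searching with semialgebraic sets II. \emph{SIAM J. Comput.} 42 (2013).
\bibitem{TY} J. Tidor and H.-H. H. Yu. Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Tur\'an, and Zarankiewicz results. arXiv:2407.20221.
\bibitem{APPRS} N. Alon, J. Pach, R. Pinchasi, R. Radoi\v{c}i\'c and M. Sharir. Crossing patterns of semi-algebraic sets. \emph{J. Combin. Theory Ser. A} 111 (2005).
\bibitem{CS} A. Chernikov and S. Starchenko. Regularity lemma for distal structures. \emph{J. Eur. Math. Soc.} 20 (2018).
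\bibitem{CS26} A. Chernikov and S. Starchenko. Combinatorics in one-based and related structures. arXiv:2606.08740.
\bibitem{JNOS} Y. Jiang, J. Ne\v{s}et\v{r}il, P. Ossona de Mendez and S. Siebertz. Regular partitions of gentle graphs. arXiv:2003.11692.
\bibitem{WB} J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25 (2019).
\bibitem{SN} C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. \emph{IEEE Trans. Inform. Theory} 52 (2006).
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press (2014).
\bibitem{FS} U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. \emph{Random Structures Algorithms} 20 (2002).
\bibitem{KMS} D. Karger, R. Motwani and M. Sudan. Approximate graph coloring by semidefinite programming. \emph{J. ACM} 45 (1998).
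\end{thebibliography}

\end{document}
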